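\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Stable manifolds of degenerate KKT points]{On stable manifolds of degenerate KKT points for generic inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $x^*$ be a KKT point of a real polynomial $f$ over a set $S$ defined by polynomial equations whose gradients are linearly independent at $x^*$. The point may be arbitrarily degenerate and need not be isolated. In this paper, we describe the set of points that the gradient flow of $f$ on $S$ carries to $x^*$, when the gradient is taken with respect to a generic inner product. We show that, near $x^*$, this set consists of $x^*$ and finitely many disjoint invariant $C^1$ submanifolds, each homeomorphic to a Euclidean space. They correspond bijectively to the half-branches of the tangency variety on which $f>f(x^*)$. The codimension in $S$ of each one is the Morse index of $f$ on small spheres along its branch. The same holds for every real analytic function and every analytic Riemannian metric whose value at the critical point is generic. As a consequence, Thom's partition into cells extends, for generic inner products, to all polynomials with finitely many KKT points on a compact regular feasible set.
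\end{abstract}

\subjclass[2020]{37D10, 14P10, 32B20, 90C23}
\keywords{KKT points, tangency varieties, gradient flows, stable manifolds, degenerate critical points}
\maketitle

\section{Introduction}

We are concerned with the polynomial optimization problem
\begin{equation}\label{eq:P}
\min_{x\in\RR^N}\ f(x)\qquad\text{s.t.}\quad g_1(x)=\cdots=g_{N-n}(x)=0,
\end{equation}
where $2\le n\le N$. Let $S$ be its feasible set. Let $x^*$ be a KKT point at which the gradients of the constraints are linearly independent (LICQ), so that $S$ is an $n$-dimensional manifold near $x^*$. A positive definite matrix $P$ defines an inner product on $\RR^N$, hence a Riemannian metric on $S$ and the gradient flow
\begin{equation}\label{eq:flowS}
\dot x=-\operatorname{grad}_P(f|_S)(x).
\end{equation}
The \emph{stable set} of $x^*$ consists of the points whose trajectories converge to $x^*$. Our aim is to describe this set.

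The question arises as follows. Guo, Kim, Jiao and Ph\d{a}m \cite{GKJP} recall that descent methods may stop at KKT points which are not minimizers. Extending \cite{GP}, they decide the type of an isolated KKT point by means of the \emph{tangency variety}, the set of critical points of $f$ on the spheres of $S$ centered at $x^*$; see also \cite{Pham}. The type does not tell from which starting points $x^*$ is reached. If $x^*$ is nondegenerate, the stable manifold theorem gives the answer: the stable set is a cell whose codimension is the Morse index. For a Morse function on a compact manifold, these cells form Thom's partition \cite{Thom}. If $x^*$ is degenerate, the stable set is in general not a manifold. Center manifold theory only confines it to a larger set, which is the whole space when the Hessian vanishes.

Much is known about a single trajectory of an analytic gradient flow. It has finite length near its limit \cite{Loj} and its secants converge, by the theorem of Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. Its rate of convergence is determined in \cite{CH}, and its non-oscillation is the subject of the recent preprints \cite{NO1,NO2}. Less is known about the set of all converging trajectories. Moussu \cite{Mou} constructed analytic separatrices. Nowel and Szafraniec \cite{NS} computed the \v{C}ech cohomology of the space of converging trajectories, and Szafraniec \cite{Sza} gave sufficient conditions for the stable set to have interior points. Achour, Hryniewicz and Westdickenberg \cite{AHW} used a blow-up to prove that it has measure zero for a class of degenerate saddles. For nondegenerate minimizers, trajectories are compared with talwegs in \cite{BBMS}. We know of no stable manifold theorem that applies to all analytic singularities.

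In this paper, we prove such a theorem for generic inner products (Theorems \ref{th:main} and \ref{th:KKT}). No condition is imposed on the singularity. It is shown in \cite{GKJP} that a generic choice of $P$ makes the tangency variety, away from the KKT points, a curve. Call a half-branch of this curve \emph{ascending} if $f>f(x^*)$ on it. We show that, for $P$ in an open and dense set, the ascending branches classify the trajectories that converge to $x^*$:
\begin{quote}
\emph{The local stable set, with $x^*$ removed, is a disjoint union of invariant $C^1$ cells, one for each ascending branch. If $f$ has Morse index $k$ on the spheres along the branch, then the cell has dimension $n-k$.}
\end{quote}
Here a $C^1$ cell is an embedded $C^1$ submanifold homeomorphic to a Euclidean space. Thom's partition therefore extends to polynomials with finitely many KKT points, for generic $P$ (Corollary \ref{cor:thom}). The assumption on $P$ cannot be dropped (Example \ref{ex:all}).

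The main difficulty is that several branches may have the same tangent and the same leading term of $f$, while the eigenvalues of the Hessian along them have many different orders. A single blow-up does not separate such branches. We use instead the angular gradient as a coordinate near each branch. For generic $P$, this coordinate satisfies a third-order inequality that is uniform over all scales (Lemma \ref{lem:straight}). This inequality is the key both to showing that a trajectory cannot pass between branches forever, and to the construction of the manifolds. The preliminary estimates in Lemmas \ref{lem:exp}, \ref{lem:acv} and \ref{lem:rate} follow the method of \cite{KMP}.

The paper is arranged as follows. Section \ref{sec:prelim} contains the local setting and some tools. Generic inner products and tangency branches are studied in Section \ref{sec:tan}. The main theorem is proved in Section \ref{sec:stable} and applied to \eqref{eq:P} in Section \ref{sec:KKT}. The singular differential equation that governs the flow near one branch is analyzed in Appendix \ref{app}.

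\section{Preliminaries}\label{sec:prelim}

\subsection{The local setting}
Until Section \ref{sec:KKT}, $f$ is a real analytic function near $0\in\RR^n$, $n\ge2$, with $f(0)=0$ and $\nabla f(0)=0$. We put $d=n-1$. The standard scalar product and norm are $\la\cdot,\cdot\ra$ and $|\cdot|$. The letter $C$ denotes positive constants which may change from line to line.

Let $\mathscr P$ be the set of symmetric positive definite $n\times n$ matrices. Given $P\in\mathscr P$, let $G$ be an analytic Riemannian metric and $\rho$ an analytic function such that
\begin{equation}\label{eq:Grho}
G(0)=P,\qquad \rho(x)=\la Px,x\ra+O(|x|^3).
\end{equation}
We study the flow $\dot x=-G^{-1}\nabla f$ and the ascending part of the tangency variety,
\[
\Gamma^+=\{x\mid f(x)>0,\ \nabla f(x)\text{ and }\nabla\rho(x)\text{ are linearly dependent}\}.
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm given by $P$. On $\{f>0\}$ we put
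\[
r=\|x\|,\qquad \nu=x/r,\qquad \xi=rP^{-1}\nabla f/f .
\]

By the \L ojasiewicz gradient inequality \cite{Loj}, there are a ball $\mathbb B$ about $0$ and a number $\ell_0$ with the following property. The function $f$ has no critical point in $\mathbb B\cap\{f>0\}$, and a piece of trajectory in this set which starts at $x$ has length at most $Cf(x)^{1/\ell_0}$. Fix a small $f_0>0$. The \emph{local stable set} $W$ is the set of $x$ with $0<f(x)<f_0$ whose forward trajectory stays in $\mathbb B$ and tends to $0$. Every nonconstant trajectory that converges to $0$ enters $W$. Each trajectory in $W$ crosses each level of $f$ in $(0,f_0)$ once, and
\begin{equation}\label{eq:loj}
f\ge C^{-1}r^{\ell_0}\quad\text{on }W.
\end{equation}

\subsection{Definable functions}
\emph{Definable} means semialgebraic if $f$ is semialgebraic, and globally subanalytic otherwise. We use freely the Curve Selection and Monotonicity Lemmas, definable choice, cell decomposition, and the inequality $\dim(\overline A\setminus A)<\dim A$; see \cite{DM}.

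A function of $(\tau,\pi)$ is called \emph{monomial} if it equals $\tau^eU(\tau,\pi)$ for small $\tau>0$, where $e\in\mathbb Z$ and $U$ is analytic and nowhere zero near $\tau=0$. The next statement is the Puiseux theorem with parameters \cite{Paw}, with the zeros of the first nonzero coefficient removed.

\begin{lemma}\label{lem:puiseux}
Let $\psi(s,\pi)$ be a definable function, defined for $\pi$ in an open set $\Omega$ and small $s>0$. Outside a definable subset of positive codimension, each point of $\Omega$ has a neighborhood on which $\psi(\tau^q,\pi)$ is zero or monomial, for some integer $q\ge1$.
\end{lemma}

A sequence in $\{f>0\}$ that tends to $0$ is called \emph{radial} if the angle between $\xi$ and $\nu$ tends to $0$. The next two lemmas are variants of results in \cite[Sections 4 and 5]{KMP}.

\begin{lemma}\label{lem:exp}
There is a finite set $L\subset\mathbb Q\cap[2,\infty)$, depending only on $f$, with the following properties.
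\begin{enumerate}
\item[(i)] For every $K>0$ there are $C,\alpha>0$ such that, near $0$, the set $\{f>0,\ \|\xi\|\le K\}$ is a disjoint union of sets $X_\ell$, $\ell\in L$, and
\[
|(\xi,\nu)-\ell|\le r^\alpha,\qquad C^{-1}\le f/r^\ell\le C\qquad\text{on }X_\ell .
\]
\item[(ii)] The vector $\xi$ is bounded on every radial sequence. Every sequence in $\Gamma^+$ that tends to $0$ is radial.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ be a definable arc in $\{f>0\}$ that ends at $0$, parametrized by $r$. Then $\gamma'=\nu+o(1)$, and $f/r^\ell$ has a positive limit for some rational $\ell\ge2$. Since $(\xi,\gamma')=r(\log f\circ\gamma)'\to\ell$, we have
\begin{equation}\label{eq:arc}
(\xi,\nu)=\ell+o(1)(1+\|\xi\|)\quad\text{along }\gamma.
\end{equation}
Let $L$ be the set of limits of $(\xi,\nu)=\la x,\nabla f\ra/f$ along sequences tending to $0$ on which $\xi$ is bounded. It is definable and independent of $P$. By curve selection and \eqref{eq:arc} it is contained in $\mathbb Q$, so it is finite. The remaining assertions hold along arcs by \eqref{eq:arc}, and hence in general by curve selection. The exponent $\alpha$ exists because a definable function of $r$ that tends to $0$ is bounded by a positive power of $r$.
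\end{proof}

\begin{lemma}\label{lem:acv}
Let $\psi(s,u)$ be a definable $C^1$ function on an open subset of $(0,1)\times(-2,2)^d$.
\begin{enumerate}
\item[(i)] The function $\psi$ has only finitely many finite limits along sequences with $s\to0$ and $\nabla_u\psi\to0$.
\item[(ii)] For each $K$ there is $\alpha>0$ such that $|s\partial_s\psi|\le s^\alpha(1+|\nabla_u\psi|)$ whenever $|\psi|\le K$ and $s$ is small.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise the limits fill an interval. By monotonicity and definable choice, there is a definable map $u(s,y)$, with $y$ in this interval, along which $\psi\to y$ and $\nabla_u\psi\to0$ as $s\to0$. By Lemma \ref{lem:puiseux}, near a generic $y$ the functions $u$, $\psi(s,u)$ and $\nabla_u\psi(s,u)$ are analytic in $(s^{1/q},y)$. The identity $\partial_y[\psi(s,u)]=\la\nabla_u\psi,\partial_yu\ra$ then gives $1=0$ at $s=0$.

(ii) Along a definable arc parametrized by $s$ on which $\psi$ is bounded, $s\,du/ds$ and $s\,d\psi/ds$ tend to $0$. Hence $s\partial_s\psi=o(1)(1+|\nabla_u\psi|)$, and we conclude as in Lemma \ref{lem:exp}.
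\end{proof}

\section{Generic inner products and tangencies}\label{sec:tan}

\subsection{Generic inner products}
We cover the directions at $0$ by $2n$ charts. Up to a signed permutation of the coordinates, each has the form
\[
x=sz,\qquad z=(1,u),\qquad s>0,\quad u\in(-2,2)^d .
\]
Given a chart, an exponent $\ell\in L$ and a symmetric matrix $M$, define on $\{f>0\}$
\[
F_M(s,u)=s^{-2}f(sz)^{2/\ell}-\la Mz,z\ra .
\]

\begin{definition}\label{def:regular}
The matrix $M$ is \emph{critical} if $F_M\to0$ and $\nabla_uF_M\to0$ along some sequence with $s\to0$. It is \emph{regular} if there is $q$ such that, for small $\tau>0$ and small $a\in\RR^d$, the equation
\[
\nabla_uF_M(\tau^q,u)=a
\]
has a constant finite number of distinct solutions $u_i(\tau,a)$, and the following hold with $c_i=F_M(\tau^q,u_i)-\la a,u_i\ra$.
\begin{enumerate}
\item[(R1)] Each $u_i$ is analytic near $(0,0)$. Each $c_i$ is analytic there or tends to infinity uniformly as $\tau\to0$.
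\item[(R2)] The matrix $D_au_i$ has an analytic orthonormal eigenbasis, and its eigenvalues are monomial.
\item[(R3)] The function $c_i-c_j$ is monomial for $i\ne j$.
\end{enumerate}
\end{definition}

Note that $\nabla_ac_i=-u_i$ and $D_au_i=(\nabla_u^2F_M)^{-1}$.

\begin{theorem}\label{th:generic}
There is an open and dense definable set $\mathscr U\subset\mathscr P$, depending only on $f$, with the following property. For every $P\in\mathscr U$, every chart, every $\ell\in L$ and every $\lambda>0$, if $\lambda P$ is critical then it is regular.
\end{theorem}

\begin{proof}
Fix a chart and $\ell$. Write $\la Mz,z\ra=m_0+\la b,u\ra+\la Qu,u\ra$ and $\pi=(b,Q)$. Regularity depends only on $\pi$, and changing $a$ amounts to changing $b$.

By Sard's theorem, for fixed $(s,Q)$ and generic $b$ all critical points of $F_M(s,\cdot)$ are nondegenerate. By cell decomposition, we may remove a definable set $\Sigma$ of positive codimension from the $(s,\pi)$-space so that finitely many open cells remain, over each of which the critical points are nondegenerate and are given by finitely many distinct definable analytic maps $u_i$. The set $\overline\Sigma\cap\{s=0\}$ has positive codimension in the $\pi$-space. For $\pi$ outside it, a one-sided neighborhood of $(0,\pi)$ lies in a single cell.

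Choose definably an orthonormal eigenbasis of each $D_bu_i$. Apply Lemma \ref{lem:puiseux} to the coordinates of the $u_i$ and of the eigenvectors, to the eigenvalues, to the critical values for $m_0=0$, and to their differences. Bounded monomial functions are analytic, and the eigenvalues are not zero. A difference of two critical values is not identically zero, because its gradient in $b$ is $u_j-u_i$. Hence the irregular $\pi$ lie in a definable set of positive codimension.

By Lemma \ref{lem:acv}(i), for each $\pi$ only finitely many $m_0$ make $M$ critical. So the critical irregular matrices lie in a definable set of codimension at least two. The cone over this set has positive codimension. We let $\mathscr U$ be the complement in $\mathscr P$ of the closures of these finitely many cones.
\end{proof}

\subsection{Valleys}
From now on we fix $P\in\mathscr U$, and $G,\rho$ as in \eqref{eq:Grho}. By Lemma \ref{lem:exp}, every radial sequence has a subsequence along which
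\[
(\xi,\nu)\to\ell\in L,\qquad f^{2/\ell}/r^2\to\lambda\in(0,\infty),\qquad\nu\to\nu_0 .
\]
We call $(\ell,\lambda,\nu_0)$ a \emph{profile}. For each profile we fix a chart in which $\nu_0$ has coordinate $u_0\in[-1,1]^d$, and we put
\begin{gather*}
h=f^{2/\ell},\qquad\psi=h/r^2,\qquad\eta=\xi-\ell\nu,\\
F=F_{\lambda P}=\la Pz,z\ra(\psi-\lambda),\qquad a=\nabla_uF,\qquad\omega=s\partial_sF .
\end{gather*}
We have $d\psi/\psi=2(\eta,dx)/(\ell r)$. Thus, where $\psi$ is close to $\lambda$,
\begin{equation}\label{eq:aeta}
|a|\le C(\|\eta\|+|F|),\qquad\|\eta\|\le C(|a|+|\omega|+|F|).
\end{equation}
Since $h=\lambda r^2+s^2F$, we also have
\begin{equation}\label{eq:gradh}
\nabla h=s(2\lambda Pz+\vartheta),\qquad\vartheta=\big(2F+\omega-\la a,u\ra,\ a\big).
\end{equation}

Along the subsequence, $\eta$, $F$ and $a$ tend to $0$. So $\lambda P$ is critical, hence regular. By (R1), the subsequence eventually lies on those graphs $u=u_i(\tau,a)$ for which $u_i(0,0)=u_0$ and $c_i(0,0)=0$. There are finitely many profiles: Lemma \ref{lem:acv}(i), applied to $\psi$, leaves finitely many $\lambda$, and then there are finitely many points $u_i(0,0)$. We use a common $q$ for all of them.

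\begin{definition}
A \emph{valley} with profile $(\ell,\lambda,\nu_0)$ is a set
\[
\{\tau^q(1,u_i(\tau,a))\mid 0<\tau<\delta,\ |a|<\delta\},
\]
where $u_i(0,0)=u_0$ and $c_i(0,0)=0$. The number $\delta>0$ is small and may be decreased as needed.
\end{definition}

A valley is an open set with coordinates $(\tau,a)$. On it, $F=c_i+\la a,u_i\ra$ and $\omega=(\tau/q)\partial_\tau c_i$ are analytic in $(\tau,a)$. Since $\nabla_aF=(D_au_i)a$,
\begin{equation}\label{eq:Fsmall}
F=O(\tau+|a|^2),\qquad\omega=O(\tau).
\end{equation}
By \eqref{eq:aeta}, a sequence in a valley with $(\tau,a)\to0$ is radial and has the profile of the valley. Hence the valleys are pairwise disjoint for small $\delta$. Conversely, every radial sequence eventually lies in the union of the valleys, with $(\tau,a)\to0$.

\begin{lemma}\label{lem:straight}
On a valley write $u=u_i$ and $B=D_au$. The following statements hold, with $C$ independent of the small number $\delta$.
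\begin{enumerate}
\item[(a)] The trilinear form $\la D_aB[y]v,v'\ra$ is symmetric, and for all $y,v\in\RR^d$,
\[
|\la D_aB[y]v,v\ra|\le C|y|\,|v|\,|Bv| .
\]
\item[(b)] Let $\Delta a=a-\tilde a$ and $\Delta u=u(\tau,a)-u(\tau,\tilde a)$. Then
\[
|\Delta u-B(\tau,a)\Delta a|\le C|\Delta a|\,|\Delta u|,
\]
and the image of the segment $[\tilde a,a]$ under $u(\tau,\cdot)$ has length at most $(1+C|\Delta a|)|\Delta u|$.
\item[(c)] There is a frame $e_1,\ldots,e_d$, analytic near $(0,0)$, in which the form $\la B^{-1}\cdot,\cdot\ra$ is diagonal, with entries of constant sign and of modulus at least $C^{-1}$.
\item[(d)] For two distinct valleys with the same profile, $c_i-c_j$ has a constant nonzero sign, and $|u_i-u_j|\le C|c_i-c_j|$.
\end{enumerate}
These statements remain true after a linear change of $u$ and the dual change of $a$.
\end{lemma}

\begin{proof}
The trilinear form is $-D_a^3c_i$. By (R2), $B=\sum_k\beta_ke_ke_k^T$ with $|\partial_y\beta_k|\le C|y||\beta_k|$ and $|\partial_ye_k|\le C|y|$. We have
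\[
\la D_aB[y]v,v\ra=\sum_k\Big(\partial_y\beta_k\la e_k,v\ra^2+2\beta_k\la e_k,v\ra\la\partial_ye_k,v\ra\Big).
\]
As $|\beta_k\la e_k,v\ra|\le|Bv|$, this proves (a). The $\beta_k$ are bounded, which gives (c). Statement (d) follows from (R3) and $\nabla_a(c_i-c_j)=u_j-u_i$. A linear change only affects the constants in these three statements.

It remains to deduce (b) from (a). Put $p(t)=u(\tau,\tilde a+t\Delta a)$. By (a) and symmetry, $|p''|\le C|\Delta a||p'|$. Gronwall's inequality gives $|p'(t)-p'(1)|\le C|\Delta a||p'(1)|$ on $[0,1]$. Both assertions of (b) follow by integration, since $|\Delta a|$ is small.
\end{proof}

We order the valleys as follows. A valley is \emph{lower} than another if it has a larger $\ell$, or the same $\ell$ and a smaller $\lambda$, or the same profile and a smaller $c_i$. We number the valleys $V_1,\ldots,V_p$ so that lower valleys come first. From now on $u_j,c_j$ refer to $V_j$. Let $k_j$ be the number of negative eigenvalues of $B$ on $V_j$.

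\subsection{Ascending branches}

\begin{proposition}\label{prop:branches}
Near $0$, the set $\Gamma^+$ consists of $p$ half-branches $\Gamma_j\subset V_j$. The branch $\Gamma_j$ meets each small sphere $\{\rho=R^2\}$ in one point. This point is a nondegenerate critical point of $f$ on the sphere, of Morse index $k_j$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:exp}(ii), $\Gamma^+$ lies in the valleys near $0$. In a valley it is given by $\nabla h=\varsigma\nabla\rho$ for some $\varsigma\in\RR$. Here $\nabla\rho=s(2Pz+O(s))$, with an analytic remainder. Taking the scalar product with $z$ and using \eqref{eq:gradh} and \eqref{eq:Fsmall}, we find $\varsigma=\lambda+O(\tau+|a|^2)$. The last $d$ components of the equation then take the form $a=O(\tau+|a|^2)$, with an analytic right-hand side. By the implicit function theorem there is exactly one solution $a(\tau)$, and $a(0)=0$. It defines an arc $\gamma(s)$ with $\gamma'\to(1,u_0)$, along which $\rho$ increases.

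Let $H=\nabla^2h-\varsigma\nabla^2\rho$ at $\gamma(s)$. Differentiating the tangency equation gives $H\gamma'=\varsigma'(s)\nabla\rho$. This tends to $0$, because $s\varsigma'(s)\to0$. The tangent space of the sphere and the hyperplane $\{x_1=0\}$ are both uniformly transversal to $\gamma'$. If we identify them by projection along $\gamma'$, the two restrictions of $H$ differ by $o(1)$. The restriction to $\{x_1=0\}$ is $\nabla_u^2F+o(1)=B^{-1}+o(1)$. The eigenvalues of $B^{-1}$ have modulus at least $C^{-1}$. So the Hessian of $h$ on the sphere is nondegenerate of index $k_j$, and the same holds for $f$.
\end{proof}

\begin{example}
For $f=x^{10}+y^3-3x^8y$, there are ascending branches $y=\pm x^4+O(x^5)$, $x>0$, on which $f=x^{10}\mp2x^{12}+\cdots$. They have the same profile, but their indices are $0$ and $1$.
\end{example}

\section{Stable manifolds}\label{sec:stable}

We can now state the main result.

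\begin{theorem}\label{th:main}
Let $f$ be real analytic near $0\in\RR^n$, $n\ge2$, with $f(0)=0$ and $\nabla f(0)=0$. Let $P$ belong to the open and dense set $\mathscr U$ of Theorem \ref{th:generic}, and let $G,\rho$ be analytic and satisfy \eqref{eq:Grho}. Let $\Gamma_1,\ldots,\Gamma_p$ be the ascending branches and $k_1,\ldots,k_p$ their Morse indices. Denote by $W_j$ the set of points of $W$ whose trajectories eventually stay in the valley of $\Gamma_j$. Then the following statements hold.
\begin{enumerate}
\item[(i)] $W=W_1\sqcup\cdots\sqcup W_p$, and $W_1\cup\cdots\cup W_j$ is open in $W$ for each $j$.
\item[(ii)] $W_j$ is an embedded $C^1$ submanifold homeomorphic to $\RR^{n-k_j}$.
\item[(iii)] Along every trajectory in $W_j$, both $x/\|x\|$ and $-\dot x/\|\dot x\|$ converge to the tangent direction of $\Gamma_j$ at $0$.
\end{enumerate}
\end{theorem}

\subsection{On the profile of a trajectory}
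Given $\ell$, we parametrize trajectories so that
\begin{equation}\label{eq:time}
\dot x=-\frac{r^2}{\ell f}G^{-1}\nabla f=-\frac r\ell\big(\xi+O(r\|\xi\|)\big)=-\frac1{2\psi}G^{-1}\nabla h .
\end{equation}

\begin{lemma}\label{lem:rate}
For each $x\in W$ there are a profile $(\ell,\lambda,\nu_0)$ and $C,\gamma>0$ such that the solution of \eqref{eq:time} starting at $x$ satisfies, for all $t\ge0$,
\begin{equation}\label{eq:rate}
C^{-1}\le re^{t}\le C,\qquad
|\psi-\lambda|+\|\nu-\nu_0\|+\Big(\int_t^\infty\|\eta\|^2\Big)^{1/2}\le Ce^{-\gamma t}.
\end{equation}
Every point of $W$ near $x$ has a larger $\ell$, or the same $\ell$ and a smaller $\lambda$, or the same profile. For nearby points with the same profile, \eqref{eq:rate} holds with common constants.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:exp}(i) with $K>2\ell_0+4\max L$, and take $\alpha\le1/q$. Near $0$, the function $\log f-\frac K2\log r$ decreases along trajectories wherever $\|\xi\|>K$. By \eqref{eq:loj}, our trajectory therefore meets $\{\|\xi\|\le K\}$ at arbitrarily late times. Let $\ell$ be the smallest exponent such that $X_\ell$ is met at arbitrarily late times, and put $\Phi=\log(f/r^\ell)$. Then
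\[
\ell\dot\Phi=-(\eta,\xi)+O(r\|\eta\|\|\xi\|).
\]
If $\|\xi\|>K$, then $(\eta,\xi)\ge\frac34\|\xi\|^2$ and $\|\eta\|\le\frac54\|\xi\|$. On $X_{\ell'}$ with $\ell'\ge\ell$, we have $(\eta,\xi)\ge\|\eta\|^2-\ell r^\alpha$. In both cases $\|\xi\|\ge1$ and $\dot\Phi\le-C^{-1}\|\eta\|^2+Cr^\alpha$.

Fix $0<\kappa<\alpha/\ell_0$, so that $r^\alpha=o(f^\kappa)$ on $W$, and put $\Psi=\Phi+f^\kappa$. We obtain
\begin{equation}\label{eq:control}
\dot\Psi\le-C^{-1}(\|\eta\|^2+f^\kappa)
\end{equation}
at all points of $W$ near $0$ that are outside $\bigcup_{\ell'<\ell}X_{\ell'}$. Thus $\Psi$ eventually decreases along our trajectory. It is bounded on $X_\ell$, so it converges. Hence $\psi$ has a limit $\lambda>0$ and $\int\|\eta\|^2dt<\infty$. The time interval is infinite, since $\log f\to-\infty$ with derivative $O(1+\|\eta\|^2)$. So the trajectory contains a radial sequence, and $(\ell,\lambda)$ occurs in a profile. We subtract a constant from $\Phi$ and $\Psi$ to make their limit $0$.

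Choose $\varepsilon_1>0$ so small that no other value of $\lambda$ occurring with $\ell$ in a profile corresponds to $|\Phi|\le\varepsilon_1$. We claim that, near $0$,
\begin{equation}\label{eq:morse}
|\Phi|\le C(\|\eta\|^2+r^\alpha)\quad\text{whenever }|\Phi|\le\varepsilon_1 .
\end{equation}
Indeed, a sequence tending to $0$ that violates this with $C\to\infty$ has $\eta\to0$. It therefore ends in valleys with the same $\ell$ and $\lambda$. There \eqref{eq:morse} follows from \eqref{eq:aeta} and \eqref{eq:Fsmall}, because $|\Phi|$ is comparable to $|F|$.

By \eqref{eq:control} and \eqref{eq:morse}, eventually $0\le\Psi\le-C\dot\Psi$. Hence $\Psi$ and $\int_t^\infty(\|\eta\|^2+f^\kappa)$ decay exponentially. By \eqref{eq:time}, both $\|\dot\nu\|$ and $|\dot r/r+1|$ are $O(\|\eta\|+r)$. This proves \eqref{eq:rate}.

Finally, $\Phi\to+\infty$ on $X_{\ell'}$ for $\ell'<\ell$. So \eqref{eq:control} holds at every point of $W$ where $f$ is small and $\Psi\le\varepsilon_1$. At a fixed late time our trajectory has $f$ small and $\Psi<\varepsilon_1$. The same is true of all nearby trajectories in $W$, and $\Psi$ decreases along them from then on. Such a trajectory has a larger exponent, or the exponent $\ell$ and $\lim\psi\le\lambda$. If $\lim\psi=\lambda$, then $-f^\kappa\le\Phi\le\varepsilon_1$ from that time on, and the preceding estimates hold with common constants. The limit direction is then close to $\nu_0$. It equals $\nu_0$, as there are finitely many profiles.
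\end{proof}

\subsection{On passages between valleys}
Fix a profile and let $\Pi_u$ be the $d\times n$ matrix $[-u\ \ I]$. Then $\dot u=s^{-1}\Pi_u\dot x$, $\Pi_uz=0$, and $\vartheta=\Pi_u^Ta+(2F+\omega,0)$. We make a linear change of $u$, and the dual change of $a$, that turns the positive definite matrix $\Pi_{u_0}P^{-1}\Pi_{u_0}^T/(2\lambda)$ into the identity. The balls $|a|<\delta$ now refer to these coordinates.

By Lemma \ref{lem:acv}(ii), after decreasing $\alpha$, we have $|\omega|\le s^\alpha(1+|a|)$ where $F$ and $s$ are small. There \eqref{eq:gradh} and \eqref{eq:time} give
\begin{equation}\label{eq:chart}
\begin{aligned}
\dot u&=-a+O\big(|u-u_0||a|+|\omega|+(|F|+s)(1+|a|)\big),\\
\dot s/s&=-1+O\big(|a|+|\omega|+|F|+s\big).
\end{aligned}
\end{equation}

Lemma \ref{lem:rate} shows that $a$ is small on average. It does not exclude infinitely many very short passages from one valley to another. This is done next. Let $Z_j\subset W_j$ be the set of points whose whole forward trajectory lies in $V_j$.

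\begin{proposition}\label{prop:capture}
Every trajectory in $W$ eventually stays in one valley, and $a\to0$ along it. Moreover, each $x\in W_j$ has a neighborhood $O$ such that $O\cap W\subset W_1\cup\cdots\cup W_j$, and such that the flow carries $O\cap W_j$ into $Z_j$ in a fixed time.
\end{proposition}

\begin{proof}
We use the profile given by Lemma \ref{lem:rate}. By \eqref{eq:aeta} and \eqref{eq:rate}, for each large integer $m$ there is $t_m\in[m,m+1)$ with $|a(t_m)|\le Ce^{-\gamma m}$. Put $\theta=m^{-2}$ and consider the window $[t_m,t_{m+1}]$. By (R1) and \eqref{eq:rate}, whenever $|a|\le3\theta$ in this window, the trajectory lies in a valley with the given profile.

For $\theta'\in[\theta,2\theta]$, call a closed interval $I$ in the window a \emph{$\theta'$-excursion} if $|a|=\theta'$ at its endpoints, $|a|>\theta'$ in its interior, and $\max_I|a|\ge3\theta$. There are finitely many of them. Call $I$ \emph{bad} if the valley at its end is not lower than the valley at its start. Put $\mathcal L(I)=\int_I|a|\,dt$. We show that there are no bad $\theta$-excursions for large $m$.

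\smallskip\noindent\textsl{Step 1.} We claim that every bad $\theta'$-excursion satisfies
\begin{equation}\label{eq:key}
\int_I|a|^2dt\le(\theta'+C_1\theta^2)\mathcal L(I),
\end{equation}
with $C_1$ independent of $m$. On $I$ we have $1+|a|\le2|a|/\theta$, and exponentially small quantities are smaller than any fixed power of $\theta$. So \eqref{eq:rate} and \eqref{eq:chart} give
\[
|\dot u+a|\le\theta|a|,\qquad|\omega\dot s/s|\le\theta|a|^2,\qquad|\dot\tau|\le\theta^2|a| .
\]
Write $I=[t',t'']$. Since $\dot F=\la a,\dot u\ra+\omega\dot s/s$, we get
\begin{equation}\label{eq:drop}
\begin{gathered}
F(t')-F(t'')\ge(1-2\theta)\int_I|a|^2dt,\\
|u(t')-u(t'')|\le(1+\theta)\mathcal L(I),\qquad|\tau(t')-\tau(t'')|\le\theta^2\mathcal L(I).
\end{gathered}
\end{equation}

Suppose that $I$ starts in $V_i$ at $a=a'$ and ends in $V_j$ at $a=a''$. Write $F_i=c_i+\la a,u_i\ra$, and likewise $F_j$. Replacing $\tau(t'')$ by $\tau(t')$ changes $u_j$ and $F_j$ by at most $C\theta^2\mathcal L(I)$. We make this replacement and omit $\tau$. Since $I$ is bad, $\Delta=c_j(a')-c_i(a')\ge0$. By Lemma \ref{lem:straight}(d), $|u_i(a')-u_j(a')|\le C\Delta$, so
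\[
F_i(a')-F_j(a')\le-\Delta+C\theta\Delta .
\]
On the segment $[a',a'']$ we have $|a|\le\theta'$ and $dF_j=\la a,du_j\ra$. By Lemma \ref{lem:straight}(b),
\begin{align*}
F_j(a')-F_j(a'')&\le\theta'(1+C\theta)|u_j(a')-u_j(a'')|\\
&\le\theta'(1+C\theta)\big(|u_i(a')-u_j(a'')|+C\Delta\big).
\end{align*}
For small $\theta$, the terms containing $\Delta$ have a nonpositive sum. Hence
\[
F_i(a')-F_j(a'')\le\theta'(1+C\theta)|u_i(a')-u_j(a'')| .
\]
Together with \eqref{eq:drop}, this proves \eqref{eq:key}.

\smallskip\noindent\textsl{Step 2.} Let $I$ be a bad $\theta'$-excursion and suppose that $\theta''=\theta'+2C_1\theta^2\le2\theta$. Then $I$ contains at least one $\theta''$-excursion. Outside these excursions $|a|<3\theta$, so the trajectory does not change valley there. Hence one of them, say $I'$, is bad. By \eqref{eq:key},
\[
2C_1\theta^2\mathcal L(I')\le\int_I(|a|-\theta')|a|\,dt\le C_1\theta^2\mathcal L(I).
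\]
Thus $\mathcal L(I')\le\mathcal L(I)/2$.

Starting from a bad $\theta$-excursion, we can repeat this $\lfloor m^2/(2C_1)\rfloor$ times. We obtain an excursion $I^*$ with $\mathcal L(I^*)\le C2^{-m^2/(2C_1)}$. On the other hand, $f/s^\ell$ is bounded above and below along the trajectory, so the second derivatives of $F$ in $(\log s,u)$ are $O(s^{-2\ell})$. Hence $|\dot a|\le Ce^{2\ell m}|a|/\theta$ on $I^*$. As $|a|$ varies by at least $\theta$ on $I^*$, we get $\mathcal L(I^*)\ge C^{-1}m^{-4}e^{-2\ell m}$. The two bounds are incompatible for large $m$.

\smallskip\noindent\textsl{Step 3.} So, for $m\ge m_0$, either the trajectory stays in one valley with $|a|<3m^{-2}$ throughout the window, or it ends the window in a lower valley. The second case occurs only finitely often. This proves the first assertion.

Let $x\in W_j$. By Lemma \ref{lem:rate}, nearby points of $W$ with a different profile end in lower valleys, and one $m_0$ serves for all nearby points with the same profile. Fix a large $m\ge m_0$ such that the trajectory of $x$ lies in $V_j$ during $[m,m+1]$. The same holds for nearby trajectories. Each of those with the same profile then stays in $V_j$ forever or ends in a lower valley.
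\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
Statement (i) is contained in Proposition \ref{prop:capture}. Along a trajectory in $W_j$ we have $(\tau,a)\to0$. Hence $\nu\to\nu_0$ and $\eta\to0$, and (iii) follows from \eqref{eq:time}.

To prove (ii), use $\sigma=-\log s$ as time in $V_j$. The right-hand sides of \eqref{eq:chart} are analytic in $(\tau,a)$ there. By \eqref{eq:Fsmall}, $du/d\sigma=-a+O(\tau+|a|^2)$. So the flow is given by
\begin{equation}\label{eq:sing}
B(\tau,a)\frac{da}{d\sigma}=-w(\tau,a),\qquad\tau=e^{-\sigma/q},
\end{equation}
where $w$ is analytic, $w(0,0)=0$ and $D_aw(0,0)=I$. By Theorem \ref{th:app} below, $Z_j$ is a nonempty $C^1$ submanifold of dimension $n-k_j$, in which every compact set can be contracted to a point.

By Proposition \ref{prop:capture}, near each of its points $W_j$ is the preimage of $Z_j$ under a time map of the flow. So $W_j$ is an embedded $C^1$ submanifold of dimension $n-k_j$. By the same proposition, the flow deforms each compact subset of $W_j$ into $Z_j$. Thus $W_j$ is connected with trivial homotopy groups, and so it is contractible.

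The flow identifies $W_j$ with $Y\times\RR$, where $Y=W_j\cap\{f=f_0/2\}$ is a contractible $C^1$ manifold without boundary. The product of such a manifold with $\RR$ is homeomorphic to a Euclidean space. This is classical for $\dim Y\le2$. It is due to McMillan \cite{McM}, given the Poincar\'e conjecture \cite{MT}, for $\dim Y=3$, and to Stallings \cite{Sta} for $\dim Y\ge4$. \qed

\section{Stable sets of KKT points}\label{sec:KKT}

We return to problem \eqref{eq:P}. For a positive definite $N\times N$ matrix $P$, the spheres are the sets
\[
S_R=\{x\in S\mid\la P(x-x^*),x-x^*\ra=R^2\}.
\]
Near $x^*$, the critical points of $f$ on these spheres form, together with $x^*$, the tangency variety $\Gamma_P(f,S,x^*)$ of \cite{GKJP}.

\begin{theorem}\label{th:KKT}
Let $x^*$ be a KKT point of \eqref{eq:P}, not necessarily isolated, at which {\rm(LICQ)} holds. There is an open and dense semialgebraic set $\mathscr U(x^*)$ of positive definite matrices such that, for $P\in\mathscr U(x^*)$, the following statements hold.
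\begin{enumerate}
\item[(i)] Near $x^*$, the set $\Gamma_P(f,S,x^*)\cap\{f>f(x^*)\}$ consists of finitely many half-branches $\Gamma_j$. Along $\Gamma_j$ the critical point of $f|_{S_R}$ is nondegenerate, with a constant index $k_j$.
\item[(ii)] The conclusions of Theorem \ref{th:main} hold for the flow \eqref{eq:flowS}. In particular, the local stable set is a disjoint union of invariant $C^1$ cells $W_j$, one for each $\Gamma_j$, with $\dim W_j=n-k_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T$ be the tangent space of $S$ at $x^*$. By (LICQ), $S$ has an analytic semialgebraic parametrization $x=x^*+y+O(|y|^2)$, $y\in T$. In these coordinates $f-f(x^*)$ is analytic and semialgebraic, and has a critical point at $0$. The induced metric and the function $\la P(x-x^*),x-x^*\ra$ satisfy \eqref{eq:Grho} with the form $P|_T$. The map $P\mapsto P|_T$ is linear and open. So the preimage of $\mathscr U$ is open, dense and semialgebraic. Now apply Proposition \ref{prop:branches} and Theorem \ref{th:main}.
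\end{proof}

\begin{corollary}\label{cor:thom}
Assume that $S$ is compact, that {\rm(LICQ)} holds on $S$, and that \eqref{eq:P} has finitely many KKT points. Then, for $P$ in an open and dense semialgebraic set, $S$ is the disjoint union of the KKT points and of finitely many $C^1$ cells invariant under \eqref{eq:flowS}. There is one cell of dimension $n-k$ for each ascending branch of index $k$ at each KKT point.
\end{corollary}

\begin{proof}
Take $P$ in all the sets $\mathscr U(x^*)$. Every nonconstant trajectory converges to a KKT point, so it passes through exactly one of the local cells. Since $f$ decreases strictly along it, it crosses a level section $Y$ of that cell exactly once, and transversally. Hence the flow embeds $Y\times\RR$ in $S$. These images are the required cells.
\end{proof}

The criterion of \cite{GKJP} says that an isolated KKT point is a local minimizer exactly when the \emph{global} minimum of $f$ on a small sphere exceeds $f(x^*)$. The \emph{local} minima on that sphere have the following meaning.

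\begin{corollary}\label{cor:trap}
Under the assumptions of Theorem \ref{th:KKT}, let $P\in\mathscr U(x^*)$ and let $R>0$ be small. If $f|_{S_R}$ has a local minimizer with value greater than $f(x^*)$, then the local stable set has interior points in $S$. Otherwise it has measure zero in $S$.
\end{corollary}

\begin{proof}
Such minimizers correspond to the branches with $k_j=0$.
\end{proof}

\begin{remark}
Inequality constraints can be turned into equations by squared slack variables, as in \cite[Section 5]{GKJP}. Our results then apply to the gradient flow of the enlarged problem.
\end{remark}

\begin{example}\label{ex:all}
(1) Consider the problem
\[
\min\ x_1^2+x_2^2+x_3^3\qquad\text{s.t.}\quad-x_1x_3^2+x_2x_3^2+x_2^2+x_1=0 .
\]
The origin is a KKT point and is not an extremum point \cite[Section 5]{GKJP}. On $S_R\cap\{x_3\ge0\}$ the objective is positive. It has order $R^2$ where $x_3=0$, and order $R^3$ on the $x_3$-axis. So it has a positive local minimum on $S_R$. By Corollary \ref{cor:trap}, the origin attracts an open set for every $P\in\mathscr U(0)$.

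(2) The cells depend on $P$. Let $f=x^3+xy^2$ on $\RR^2$ and $\beta>0$. On the ellipse $x^2+\beta y^2=1$ we have $f=x/\beta+(1-1/\beta)x^3$. If $\beta>2/3$, the only critical point with a positive value is a nondegenerate maximum. If $\beta<2/3$, there are one minimum and two maxima with positive values, all nondegenerate. For generic $P$ near $\operatorname{diag}(1,\beta)$, the local stable set is thus a single arc in the first case. In the second case it consists of an open cell and two arcs.

(3) Genericity is needed. Let $f=2x^3+3xy^2+y^3$ and $P=I$. The origin is the only critical point, and $xf_y-yf_x=3y^2(x-y)$. On a circle, the critical points with $f>0$ are a maximum and an inflection point. Nevertheless, the open sector $0<y<x$ is invariant, and $\dot r=-3f/r$ shows that all of it flows to the origin. So the conclusion of Corollary \ref{cor:trap} fails for this $P$.
\end{example}

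\section{Conclusions}

For a generic inner product, the tangency variety determines the decomposition of the stable set of an arbitrary analytic critical point into cells. Each ascending branch carries exactly one cell, whose codimension is the Morse index of the branch.

We have not shown that the closure of a cell is a union of cells. Even for Morse functions, this requires a transversality condition. Our results also concern only the continuous flow, and it would be interesting to obtain the same description for gradient descent with a small constant step.

\appendix
\section{On equation \texorpdfstring{\eqref{eq:sing}}{(4.8)}}\label{app}

In \eqref{eq:sing} the eigenvalues of $B$ may tend to zero at different exponential rates, so the usual stable manifold theorem does not apply. We use two quadratic Lyapunov functions instead. In this appendix a prime denotes $d/d\sigma$, and the constants $C$ do not depend on $\delta$. A solution is \emph{permanent} if $|a|<\delta$ at all later times.

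\begin{theorem}\label{th:app}
Let $u,w$ be analytic near $(0,0)\in\RR\times\RR^d$, with $w(0,0)=0$ and $D_aw(0,0)=I$. Suppose that, for $\tau>0$, the matrix $B=D_au$ is symmetric and invertible, has $k$ negative eigenvalues, and satisfies Lemma \ref{lem:straight}{\rm(a)--(c)}. For small $\delta$, let $Z$ be the set of initial data $(\sigma,a)$, with $\tau<\delta$ and $|a|<\delta$, of permanent solutions of \eqref{eq:sing}. Then $Z$ is a nonempty $C^1$ submanifold of dimension $d+1-k$, and every compact subset of $Z$ can be contracted to a point in $Z$.
\end{theorem}

\subsection{Estimates}
We also consider the \emph{modified equations}
\begin{equation}\label{eq:mod}
B(\tau,a)a'=-\hat w,\qquad\hat w=w(\tau,a)-\chi(\sigma),\qquad\sigma\in\RR .
\end{equation}
Here $\tau=e^{-\sigma/q}$ between two times $\sigma_0<T\le\infty$, and $\tau$ is continued by constants outside this interval. The forcing $\chi$ is continuous and piecewise $C^1$. We require that $\tau,|\chi|\le\varepsilon$, and that $|\partial_\sigma\hat w|\le\mu(\sigma)$ for a chosen positive piecewise continuous function $\mu$ with $\int_\RR\mu^2\le\varepsilon^2$. The number $\varepsilon$ is small compared with $\delta$. For large $\sigma_0$, equation \eqref{eq:sing} on $[\sigma_0,\infty)$ is of this form, with $T=\infty$, $\chi=0$ and $\mu=C\tau$ on that half-line.

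Define
\[
E=\la B^{-1}\hat w,\hat w\ra+3\int_\sigma^\infty\mu^2,\qquad H=|\hat w|^2+C_2E,
\]
where $C_2\ge1$ is a large constant. These are continuous functions of $(\sigma,a)$. A point is \emph{small} if $H<\delta^2/64$ there.

\begin{lemma}\label{lem:energy}
Along solutions of \eqref{eq:mod} in $|a|<\delta$, we have $E'\le-|a'|^2-\mu^2$ and $H'\le0$. Moreover:
\begin{enumerate}
\item[(i)] A permanent solution satisfies $\int_\sigma^\infty|a'|^2\le E(\sigma)$, and $E,H\to0$.
\item[(ii)] A solution that starts at a small point satisfies $|a|\le\delta/2$ as long as $E\ge0$. The small initial values of permanent solutions at a given time form a closed subset of the set of small points.
\end{enumerate}
\end{lemma}

\begin{proof}
The first term of $E$ equals $\la Ba',a'\ra$. Its derivative is $2\la(Ba')',a'\ra-\la B'a',a'\ra$. We have $(Ba')'=-D_aw\,a'-\partial_\sigma\hat w$ and $D_aw=I+O(\delta)$. Since $|Ba'|=|\hat w|\le C\delta$, Lemma \ref{lem:straight}(a) gives $|\la B'a',a'\ra|\le C\delta|a'|^2$. Hence
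\[
\la Ba',a'\ra'\le-\tfrac32|a'|^2+2\mu|a'|\le-|a'|^2+2\mu^2,
\]
which is the bound for $E'$. As $|\hat w|\le C|a'|$, we have $(|\hat w|^2)'\le C(|a'|^2+\mu^2)$. So $H'\le0$ if $C_2$ is large.

If $E<0$ at some time, then afterwards $|E|\le|\la\hat w,a'\ra|\le|a'|$, and so $E'\le-E^2$. Then $E$ would blow up in finite time, which is impossible for a permanent solution. Thus $E\ge0$ on permanent solutions, and the integral bound follows. The functions $\la Ba',a'\ra$ and $|\hat w|^2$ are then integrable, so the monotone functions $E$ and $H$ tend to $0$.

Finally, $|a|\le2|\hat w|+C\varepsilon$, and $|\hat w|^2\le H$ while $E\ge0$. This gives the first assertion of (ii). The second follows because a limit of solutions with $|a|\le\delta/2$ is permanent.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $a,\tilde a$ be permanent solutions of \eqref{eq:mod} that are small at time $\sigma_1$. Put $\Delta a=a-\tilde a$ and $\Delta u=u(\tau,a)-u(\tau,\tilde a)$. Then, at time $\sigma_1$,
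\begin{equation}\label{eq:pair}
\la\Delta u,\Delta a\ra+C\delta^2|\Delta u|^2\ge\frac12\int_{\sigma_1}^\infty|\Delta a|^2 .
\end{equation}
The same inequality holds if $\Delta a$ is a square integrable solution of the variational equation along $a$ and $\Delta u=B\Delta a$.
\end{lemma}

\begin{proof}
We have $\Delta\hat w=\Delta a+O(\delta|\Delta a|)$ and $\Delta u'=-\Delta a+O(\delta|\Delta a|)$. Apply Lemma \ref{lem:straight}(b) at both $a$ and $\tilde a$, and use the symmetry of $B$. This gives
\[
\la\Delta u,\Delta a'\ra=-\la\Delta a,\Delta\hat w\ra+O\big(|\Delta a||\Delta u|(|a'|+|\tilde a'|)\big).
\]
Consequently
\[
\la\Delta u,\Delta a\ra'\le-|\Delta a|^2+C_3(|a'|^2+|\tilde a'|^2)|\Delta u|^2 .
\]
Put $J(\sigma)=C_3\int_\sigma^\infty(|a'|^2+|\tilde a'|^2)$. By Lemma \ref{lem:energy}, $J\le C\delta^2$. Since $|\Delta u|\le C|\Delta a|$, we obtain
\[
\big(\la\Delta u,\Delta a\ra+J|\Delta u|^2\big)'\le-\tfrac12|\Delta a|^2 .
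\]
We have $\Delta a\to0$, because $\hat w\to0$ on both solutions. Integration gives \eqref{eq:pair}.

In the variational case, $\la\Delta u,\Delta a\ra'=2\la\Delta u',\Delta a\ra-\la B'\Delta a,\Delta a\ra$. The same differential inequality, with $\tilde a=a$, then follows from Lemma \ref{lem:straight}(a). We integrate it up to times tending to infinity at which $\Delta a\to0$.
\end{proof}

\begin{lemma}\label{lem:slow}
Along permanent solutions of \eqref{eq:sing}, both $a$ and $a'$ tend to $0$, uniformly for initial data in compact subsets of $Z$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:energy} and Dini's theorem, $H\to0$ uniformly. So $a$ and $e=\int_{\sigma-1}^{\sigma+1}(|a'|^2+\tau^2)$ tend to $0$ uniformly. Put $b=a'$ and $y=a''$. We differentiate \eqref{eq:sing} twice and use $|D_aB[b]b|\le C|b||Bb|\le C\delta|b|$. This gives
\begin{gather*}
|By|\le C(|b|+\tau),\\
(By)'=-y-2D_aB[b]y+O(\delta|y|+|b|+|b|^3+\tau).
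\end{gather*}
By Lemma \ref{lem:straight}(a), $|\la D_aB[b]y,y\ra|\le C|b||y||By|$. Hence
\[
\la By,y\ra'\le-|y|^2+C(|b|^2+|b|^6+\tau^2).
\]
Let $0\le\zeta\le1$ be a translate of a fixed cutoff function, supported in $[\sigma-1,\sigma+1]$, with $\zeta(\sigma)=1$. Put $Y^2=\int\zeta^2|y|^2$ and $M=\sup\zeta|b|^2$. Multiply the last inequality by $\zeta^2$ and integrate by parts. Also integrate $(\zeta|b|^2)'$. We get
\[
Y^2\le C(\sqrt e\,Y+e+eM^2),\qquad M\le Ce+2\sqrt e\,Y .
\]
For small $e$, these imply $Y^2\le Ce$, and so $|a'(\sigma)|^2\le M\le Ce$.
\end{proof}

\subsection{Existence and structure}
The existence argument in the next lemma is an instance of Wa\.zewski's principle \cite{Waz}.

\begin{lemma}\label{lem:entire}
Equation \eqref{eq:mod} has exactly one solution $a_\chi$ on $\RR$ that is permanent and small at all times. For fixed $\sigma_0$, $T$ and $\mu$, its value at a given time depends continuously on $\chi$ in the uniform norm.
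\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_k$ be the negative vectors of the frame in Lemma \ref{lem:straight}(c). Fix a time $\sigma_1$. For $y\in\RR^k$ with $|y|\le C_4\varepsilon$, the implicit function theorem gives a continuous solution $a(y)$ of the equation $\hat w=\sum_{i\le k}y_ie_i$ at time $\sigma_1$. At this point $E\le3\varepsilon^2-C^{-1}|y|^2$. We choose $C_4$ so that $E<0$ for $|y|=C_4\varepsilon$. On the whole disc, $H\le C\varepsilon^2$.

Suppose that none of the solutions starting at the points $a(y)$ is permanent. By Lemma \ref{lem:energy}, each has a first time at which $E\le0$. This time is continuous in $y$, because $E$ decreases strictly. At this time $\la B^{-1}\hat w,\hat w\ra<0$, so the first $k$ coordinates of $\hat w$ in the frame are not all zero. For $k=0$ this is absurd. For $k\ge1$, these coordinates define a continuous map from the disc to $\RR^k\setminus\{0\}$ which is the identity on the boundary. This is also impossible.

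Hence there is a permanent solution on $[\sigma_1,\infty)$ with $H\le C\varepsilon^2$ and $|a|\le\delta/2$. Letting $\sigma_1\to-\infty$ along a subsequence, we obtain such a solution on $\RR$.

For any two solutions as in the statement, $a'$ and hence $\hat w$ belong to $L^2(\RR)$. So $\Delta a\in L^2(\RR)$. Applying \eqref{eq:pair} at times $\sigma_1\to-\infty$ with $\Delta a(\sigma_1)\to0$, we get $\Delta a=0$. Continuity follows from uniqueness, since the bounds $H\le C\varepsilon^2$ and $|a|\le\delta/2$ pass to limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:app}]
Lemma \ref{lem:entire}, with $\chi=0$ and $T=\infty$, shows that $Z$ is nonempty.

\smallskip\noindent\textsl{Step 1: $Z$ is locally a graph.}
Let $\tilde a$ be a permanent solution of \eqref{eq:sing}. Choose $\sigma_0$ so large that $\tilde a$ is small at $\sigma_0$ and the requirements on \eqref{eq:mod} hold with $\varepsilon/2$. It suffices to study the slice of $Z$ at $\sigma_0$, near $\tilde a(\sigma_0)$. We use $u$ as the coordinate on this slice.

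Let $A=B^{-1}$ at the given point, and write $u=u_++u_-$ according to the positive and negative eigenspaces of $A$. The eigenvalues of $A$ have modulus at least $C^{-1}$, and $\Delta a=A\Delta u+o(|\Delta u|)$ near the point. So \eqref{eq:pair} gives a number $\Lambda>0$ such that
\begin{equation}\label{eq:cone}
|\Delta u_-|\le\Lambda|\Delta u_+|
\end{equation}
for any two nearby initial values of permanent solutions. Take a product of small open balls $D=D_+\times D_-$ about the given point, with the radius of $D_-$ equal to $2\Lambda$ times that of $D_+$. We choose it so that \eqref{eq:cone} applies in $D$ and all points of $\overline D$ are small.

For large $T$, change $\tilde a$ after time $T$ by setting
\[
\tilde a'(\sigma)=\max(T+1-\sigma,0)\,\tilde a'(T).
\]
Freeze $\tau$ after time $T$. Put $\chi=w+B\tilde a'$ along the new path for $\sigma\ge T$, and $\chi=0$ for $\sigma\le T$. The new path is a permanent solution of \eqref{eq:mod}. The forcing is continuous, is constant after $T+1$, and satisfies $|\chi|+|\chi'|\le C|\tilde a'(T)|$. This tends to $0$ by Lemma \ref{lem:slow}. We add $|\chi'|$ to $\mu$. For large $T$, the points of $\overline D$ are still small, and \eqref{eq:cone} holds for the modified equation with the same $\Lambda$. Let $Z_T\subset D$ be the set of initial values of its permanent solutions.

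After time $T+1$ the modified equation is autonomous. All its permanent solutions converge to the unique zero of $\hat w$. The linearization there is $Bv'=-D_aw\,v$, and along it $\la Bv,v\ra$ decreases strictly. By the inertia theorem \cite{OS}, the equilibrium is hyperbolic with stable dimension $d-k$. By the classical stable manifold theorem and Lemma \ref{lem:energy}(ii), $Z_T$ contains a $(d-k)$-dimensional disc through each of its points.

By \eqref{eq:cone}, the projection $Z_T\to D_+$ is injective. Its image is open, by invariance of domain. Its image is also closed: $Z_T$ is closed in $D$, contains the center of $D$, and by \eqref{eq:cone} stays away from $D_+\times\partial D_-$. Hence the image is $D_+$.

Fix a point of $D_+$ and take a limit of the points of $Z_T$ above it as $T\to\infty$. The solution of \eqref{eq:sing} that starts at this limit stays in $|a|\le\delta/2$. So the slice of $Z$ in $D$ projects onto $D_+$. By \eqref{eq:cone}, it is the graph of a Lipschitz map $D_+\to D_-$.

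\smallskip\noindent\textsl{Step 2: the graph is $C^1$.}
Fix a point of the graph. Let $\mathcal S$ be the linear space of initial values $\Delta u$ of square integrable solutions of the variational equation at this point. By Lemma \ref{lem:pair}, $\mathcal S$ satisfies \eqref{eq:cone}.

Consider pairs of distinct points of the graph that tend to the fixed point. By \eqref{eq:pair} and Fatou's lemma, every limit of their normalized differences belongs to $\mathcal S$. Hence $\mathcal S$ is the graph of a linear map on the positive eigenspace, and this linear map is the strict derivative of our Lipschitz map. A map that is strictly differentiable everywhere is $C^1$. Transporting the slice by the flow, we see that $Z$ is a $C^1$ submanifold of dimension $d+1-k$.

\smallskip\noindent\textsl{Step 3: contraction.}
Let $\mathcal K\subset Z$ be compact. We deform it along the flow into a slice $\sigma=\sigma_0$ with $\sigma_0$ large. Extend the solution starting at $z\in\mathcal K$ to earlier times by
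\[
a'(\sigma)=\max(\sigma-\sigma_0+1,0)\,a'(\sigma_0),
\]
with $\tau$ frozen. Put $\chi_z=w+Ba'$ along this path for $\sigma\le\sigma_0$, and $\chi_z=0$ for $\sigma\ge\sigma_0$.

The forcing $\chi_z$ depends continuously on $z$. Its derivative is supported in $[\sigma_0-1,\sigma_0]$. By Lemma \ref{lem:slow}, $\chi_z$ and $\chi_z'$ tend to $0$ uniformly as $\sigma_0\to\infty$. So for large $\sigma_0$, all the forcings $t\chi_z$, $0\le t\le1$, define modified equations with $T=\infty$ and a common $\mu$. We can also arrange that the extended paths are small at all times. By Lemma \ref{lem:entire}, the extended path is $a_{\chi_z}$.

For $\sigma\ge\sigma_0$, all these equations coincide with \eqref{eq:sing}. Thus
\[
(t,z)\longmapsto\big(\sigma_0,a_{t\chi_z}(\sigma_0)\big)
\]
is a homotopy in $Z$ from a constant map to the inclusion of $\mathcal K$.
\end{proof}

\end{document}
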